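# Too Many Promotions: The Budget of Asynchronous Successive Halving under Perfect Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous successive halving algorithm (ASHA) promotes hyperparameter configurations before all their competitors are known. The resulting mistakes are usually dismissed by appeal to the law of large numbers. We test this argument in the seemingly easiest case: one worker, randomly sampled configurations, and learning curves that never cross. The outcome depends on the reduction factor $\eta$. For $\eta=2$, ASHA almost surely spends at least $n^{1.05}$ on $n$ configurations for all large $n$, whereas synchronous and incremental successive halving spend $O(n\log n)$. Capping the budget per configuration at $n$ still leaves a polynomial overhead. For $\eta=3$, the expected uncapped budget also has a polynomial overhead. For $\eta\ge10$, in contrast, the expected number of wrong promotions in every rung is at most of the order of the square root of its nominal size, and the expected budget is $n\log_\eta n+O(n)$. The cases $4\le\eta\le9$ remain open.

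## 1 Introduction

Multi-fidelity hyperparameter optimization (HPO) saves resources by evaluating many configurations cheaply and only a few thoroughly. The successive halving algorithm (SHA) does so in levels called rungs. Each rung keeps a $1/\eta$ fraction of the previous one and multiplies the budget per configuration by $\eta$, so all rungs cost about the same.

ASHA (Li et al., 2020) promotes a configuration as soon as it is in the best $1/\eta$ fraction of those seen in its rung so far. Some promotions are wrong in hindsight. Li et al. argue that these form a vanishing fraction, roughly $\sqrt n$ in the first rung, and they expect the dependence between rungs to be weak. The paper introducing incremental SHA [iSHA] objects that this reasoning does not help when few configurations are sampled.

We ask whether it helps when many are sampled. **If every rung ranks the configurations correctly, does ASHA asymptotically cost the same as SHA and iSHA?** The difficulty is that the number of rungs grows with $n$. The top rungs are always small, and a surplus in one rung raises the number of promotions to the next.

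**Contributions.**

- For $\eta=2$, we show that ASHA almost surely builds a constant factor too many rungs and pays a polynomial overhead. Consequently, it misses the best configuration on budgets far larger than those that suffice for iSHA.
- We prove a polynomial overhead in expectation for both $\eta=2$ and $\eta=3$, the two values used in the experiments of [iSHA].
- For $\eta\ge10$, we prove the square-root heuristic uniformly over all rungs and determine the expected budget up to $O(n)$.
- We show that the dependence between rungs is responsible. If the rankings in different rungs are independent, capped ASHA asymptotically matches the budget of SHA for every $\eta$.

## 2 Hyperparameter Optimization with Perfect Rankings

We use bandit terminology and call configurations *arms*. Arm $i$ has loss $\ell_{i,r}$ when evaluated with budget $r$, and limit loss $\nu_i$. Except in Proposition 6.5, we assume the following.

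**Assumption 2.1** (Perfect Rankings)**.** *The $\nu_i$ are i.i.d. with a continuous distribution, and $\nu_i<\nu_j$ implies $\ell_{i,r}<\ell_{j,r}$ for all $r$.*

Constant learning curves are the simplest example. Let $\mathrm{Top}_j(t)$ be the set of the $j$ best among the first $t$ arms, and let $\rho_t$ be the rank of arm $t$ among these $t$ arms. It is classical that the $\rho_t$ are independent, with $\rho_t$ uniform on $\{1,\dots,t\}$. Our results depend only on these ranks. We write $\mathcal F_t=\sigma(\rho_1,\dots,\rho_t)$.

## 3 Synchronous and Asynchronous Successive Halving

Fix an integer $\eta\ge2$. An evaluation in rung $k\ge0$ costs $\eta^k$. Constants may depend on $\eta$ but not on $n$ or $k$. On $n$ arms, SHA spends
$$B_{\rm SHA}(n)=\sum_{k\ge0}\eta^k\lfloor n/\eta^k\rfloor=n\log_\eta n+O(n).$$
When iSHA has grown its pool to $n=\eta^K$ arms, it has spent the same amount in total.

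We consider ASHA with one worker. In step $t$, arm $t$ is evaluated in rung $0$. Then, as long as some rung containing $N$ arms has an unpromoted arm among its best $\lfloor N/\eta\rfloor$, that arm is evaluated in the next rung. Let $A_k(t)$ be the set of arms evaluated in rung $k$ by the end of step $t$, and put
$$N_k(t)=|A_k(t)|,\qquad q_k(t)=\lfloor N_k(t)/\eta\rfloor .$$
The top rung and the total budget are
$$H(n)=\max\{k:N_k(n)>0\},\qquad B(n)=\sum_{k\ge0}\eta^kN_k(n).$$

*Capped* ASHA stops promoting at $\lfloor\log_\eta n\rfloor$, the top rung of SHA. This leaves the lower rungs unchanged, so its budget $B_{\rm cap}(n)$ is the same sum restricted to $k\le\log_\eta n$.

## 4 Related Work

SHA is due to Karnin et al. (2013) and was brought to HPO by Jamieson & Talwalkar (2016). The closest result to ours is Theorem 6.2 of [iSHA], which states a sufficient budget for ASHA. Its proof uses the bounds $N_k(n)\le\lfloor n/\eta^k\rfloor$ and $H(n)\le\log_\eta n$. We show that these hold approximately for large $\eta$, and that for $\eta=2$ they lead to a polynomial underestimate of the budget.

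Y. Li et al. (2022) noted that ASHA promotes too often and added a quota to its promotion rule. Hwang & Park (2026) analyze a different anytime halving scheme. We know of no earlier analysis of the rung sizes produced by ASHA's own rule under Assumption 2.1.

Single-stage selection by relative rank is studied by Krieger et al. (2007) and Janson (2019). Our multi-stage process is related to the infinite-bin model (Aldous & Pitman, 1983; Foss & Konstantopoulos, 2003). If promotions of older arms were ignored, an arrival of rank $j$ would act as a move of type $\eta j-1$ in that model. From Mallein & Ramassamy (2021) we borrow the idea of discarding large ranks to obtain a finite Markov chain.

## 5 Promotion Dynamics of ASHA

Call rung $k$ *open* at time $t$ if the $(q_k+1)$-th best of the first $t$ arms is not in $A_{k+1}$, and *closed* otherwise. Call it *primed* if it is open and $N_k\equiv-1\pmod\eta$. Define *cutoffs* at time $t$ by
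$$c_0=t+1,\qquad c_{k+1}=\begin{cases}c_k&\text{if rung $k$ is primed,}\\ \lfloor (N_k+1)/\eta\rfloor&\text{otherwise.}\end{cases}$$

**Lemma 5.1** (Promotion Dynamics)**.** *For every sequence of ranks, the following hold.*

*(i) $A_{k+1}(n)=\bigcup_{t\le n}\mathrm{Top}_{q_k(t)}(t)$.*

*(ii) $\lfloor(N_k+1)/\eta\rfloor\le c_{k+1}\le c_k$. Step $t+1$ increases $N_k$ by one if $\rho_{t+1}\le c_k$ and leaves it unchanged otherwise.*

*(iii) $N_{k+1}\ge q_k$, and equality implies that rung $k$ is open. If $N_{k+1}\ge1$, then $N_k\ge N_{k+1}+\eta-1$.*

*(iv) In a step that does not change $q_k$, a rank $\rho\le q_k$ closes rung $k$, the rank $q_k+1$ opens it, and larger ranks preserve its status.*

By (i) and induction, $A_k(n)$ contains SHA's rung $\mathrm{Top}_{\lfloor n/\eta^k\rfloor}(n)$. Hence
$$X_k(n)=N_k(n)-\lfloor n/\eta^k\rfloor$$
is exactly the number of arms that ASHA promotes to rung $k$ and SHA does not.

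## 6 Theoretical Results

We treat small reduction factors first, then large ones, and finally independent rankings. All proofs are in Appendix A.

### 6.1 Analysis for Small Reduction Factors

**Theorem 6.1** (Almost Sure Overhead)**.** *Let $\eta=2$. Almost surely,*
$$\liminf_{n\to\infty}\frac{H(n)}{\log_2n}\ge\frac{44\ln2}{29}>1.051 .$$
*Moreover, almost surely $B(n)\ge n^{1.05}$ and $B_{\rm cap}(n)\ge n^{1.02}$ for all large $n$.*

Thus capped ASHA trains polynomially many arms at the maximum budget, where SHA trains one. This takes resources away from exploration.

**Corollary 6.2** (Missing the Best Arm)**.** *Let $\eta=2$ and $n=2^K$. Run ASHA, uncapped or capped at rung $K$, on $n$ arms with total budget $n^{1.01}$. The probability that it evaluates the best arm even once tends to $0$ as $K\to\infty$.*

SHA and iSHA return that arm with budget $n(K+1)$. For constant learning curves, the budget in Theorem 6.2 of [iSHA] is also at most $n(K+1)$. Its conclusion therefore fails for the promotion rule of Li et al. (2020), even in random order.

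**Theorem 6.3** (Expected Overhead)**.** *There is $c>0$ such that, for all $n$,*
$$\mathbb E B(n)\ge c\,n^{\sqrt5-1}\quad(\eta=2),\qquad\mathbb E B(n)\ge c\,n^{1.003}\quad(\eta=3).$$

We do not claim that these exponents are sharp. The overhead is, however, almost surely at most polynomial for every $\eta$ (Remark A.3).

### 6.2 Analysis for Large Reduction Factors

**Theorem 6.4** (Law of Large Numbers in Every Rung)**.** *Let $\eta\ge10$. There is $C$ such that, for all $n$ and $k$, with $x=n/\eta^k$,*
$$\mathbb EX_k(n)\le C\min\{x^{1/2},x^{1.03}\}.$$
*Consequently, $\mathbb P(H(n)\ge\log_\eta n+d)\le C\eta^{-1.03d}$ for $d>0$, and*
$$B_{\rm SHA}(n)\le\mathbb EB(n)\le B_{\rm SHA}(n)+O(n).$$

The proof shows that a surplus growing like $\sqrt t$ passes to the next rung with a factor of at most $3/\eta$. The scale $\sqrt{t/\eta^k}$ shrinks by $\eta^{-1/2}$ per rung, so errors are damped when $\eta>9$.

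### 6.3 Independent Rankings

**Proposition 6.5.** *In place of Assumption 2.1, let the losses $\ell_{i,\eta^k}$ be independent, with a continuous distribution depending only on $k$. Then, for every $\eta\ge2$, $\mathbb EB_{\rm cap}(n)=B_{\rm SHA}(n)+O(n)$.*

For $\eta=2$, capped ASHA is therefore polynomially more expensive when early losses predict later ones perfectly than when they predict nothing.

## 7 Conclusion and Future Work

When the number of rungs grows with the sample, the law-of-large-numbers argument for ASHA is correct for $\eta\ge10$ and false for $\eta=2$. For $\eta=3$, it fails at least for the expected uncapped budget.

We have not decided the cases $4\le\eta\le9$, which include the value $\eta=4$ used by Li et al. (2020), or the almost sure behavior for $\eta=3$. Our results are asymptotic and concern one worker. With many workers, evaluation delays change the dynamics and require a separate analysis.

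## References

- [iSHA] *iSHA: Incremental Successive Halving for Hyperparameter Optimization with Budget Constraints.* Manuscript. See also *Iterative Deepening Hyperband*, arXiv:2302.00511.
- D. Aldous, J. Pitman. The asymptotic speed and shape of a particle system. In *Probability, Statistics and Analysis*, 1983.
- S. Foss, T. Konstantopoulos. Extended renovation theory and limit theorems for stochastic ordered graphs. *Markov Process. Related Fields*, 2003.
- S. Hwang, J. Park. Box Thirding: Anytime best arm identification under insufficient sampling. arXiv:2602.18186, 2026.
- K. Jamieson, A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016.
- S. Janson. The hiring problem with rank-based strategies. *Electron. J. Probab.*, 2019.
- Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- A. Krieger, M. Pollak, E. Samuel-Cahn. Select sets: Rank and file. *Ann. Appl. Probab.*, 2007.
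- L. Li et al. A system for massively parallel hyperparameter tuning. *MLSys*, 2020.
- Y. Li et al. Hyper-Tune: Towards efficient hyper-parameter tuning at scale. arXiv:2201.06834, 2022.
- B. Mallein, S. Ramassamy. Barak–Erdős graphs and the infinite-bin model. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

## A Proofs

### A.1 Proof of Lemma 5.1

(i) Inserting one arm into a rung adds at most one new arm to its best $\lfloor N/\eta\rfloor$. By induction, each rung gains at most one arm per step. Thus $A_{k+1}(t)$ is $A_{k+1}(t-1)$ together with the best $q_k(t)$ arms of $A_k(t)$. These arms form $\mathrm{Top}_{q_k(t)}(t)$. This is clear for $k=0$. For $k\ge1$, it follows inductively from $A_k(t)\supseteq\mathrm{Top}_{q_{k-1}(t)}(t)$ and $q_k\le q_{k-1}$.

(ii) Put $q'=\lfloor(N_k+1)/\eta\rfloor$. Inductively $c_k\ge q'$, because rung sizes are nonincreasing in $k$. This gives both inequalities. Assume the claim about increments for rung $k$, and let $\rho=\rho_{t+1}$.

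- If $\rho>c_k$, neither $q_k$ nor $\mathrm{Top}_{q_k}$ changes.
- If $\rho\le q'$, the new top set consists of arm $t+1$ and the already promoted set $\mathrm{Top}_{q'-1}(t)$.
- If $q'<\rho\le c_k$, the new top set is $\mathrm{Top}_{q'}(t)$. It contains an unpromoted arm exactly when rung $k$ is primed.

This proves the claim for rung $k+1$.

(iii) The first statement follows from (i). When $N_{k+1}$ first becomes $1$, we have $N_k=\eta$. By (ii), the difference $N_k-N_{k+1}$ never decreases.

(iv) In the three cases, the $(q_k+1)$-th best arm after the step is, respectively, the former $q_k$-th best, the new arm, and the same arm as before. It is not promoted in this step. ∎

### A.2 Proofs of Theorem 6.1 and Corollary 6.2

**Step 1: A deterministic inequality.** Let $t\ge7$. By Lemma 5.1(iii), the rung sizes, read downward from the top, start at $1$ and strictly increase. If size $m$ is followed by size $m'$, then $m<m'\le2m+1$. Writing $c(m)$ for the cutoff of the rung of size $m$, we have
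$$c(m)\ge\lceil m'/2\rceil,\qquad\text{and}\qquad c(m)=c(m')\ \text{ if }m'=2m+1 .$$

Set $(w_1,\dots,w_6)=(10,9,4,4,1,1)$ and $w_m=0$ otherwise. The weights sum to $29$. For each size $m$ that occurs, let $S(m)$ be the sum of $w_jc(j)$ over the occurring sizes $j\ge m$. We show that $S(1)\ge44$.

- **Size 6.** We have $S(6)\ge4$.
- **Size 5.** If $m'=6$, then $c(5)\ge3$ and $S(5)\ge7$. Otherwise $c(5)\ge4$. In both cases, $S(5)\ge4$ and $S(5)+9c(5)\ge34$.
- **Size 4.** If $m'\in\{5,6\}$, then $S(4)\ge12+4$. Otherwise $c(4)\ge4$. Hence $S(4)\ge16$.
- **Size 3.** If $m'=4$, then $c(3)\ge2$ and $S(3)\ge24$. Otherwise $c(3)\ge3$, and $S(3)\ge16$ as for size 4. In both cases, $S(3)\ge16$ and $S(3)+10c(3)\ge44$.
- **Size 2.** If $m'\in\{3,4\}$, then $S(2)\ge18+16$. If $m'=5$, then $S(2)=9c(5)+S(5)\ge34$.
- **Size 1.** If $m'=2$, then $S(1)\ge10+34$. If $m'=3$, then $S(1)=10c(3)+S(3)\ge44$.

**Step 2: The top rung.** Define
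$$\Phi(t)=\sum_k\ \sum_{m<N_k(t)}w_m\le29\,(H(t)+1).$$
Its increments lie in $[0,29]$. By Lemma 5.1(ii),
$$\mathbb E[\Phi(t+1)-\Phi(t)\mid\mathcal F_t]=\frac{S(1)}{t+1}\ge\frac{44}{t+1}.$$
Each conditional variance is at most $29$ times the conditional mean. By the martingale strong law, $\Phi(n)$ is almost surely asymptotic to the divergent sum of these means. Hence $\liminf H(n)/\ln n\ge44/29$. The bound on $B(n)$ follows from $B(n)\ge2^{H(n)}$.

**Step 3: The capped budget.** Let $n=2^K$, $t_0=\lceil n^{0.952}\rceil$ and $G_K=\{N_K(t_0)\ge1\}$. Since $0.952\cdot1.051>1$, almost surely $G_K$ holds for all large $K$.

Once $N_K\ge1$, Lemma 5.1(ii) and (iii) give $c_K\ge(N_K+1)/2$. Therefore
$$\mathbb E\Big[\frac1{N_K(t+1)}\,\Big|\,\mathcal F_t\Big]=\frac1{N_K}-\frac{c_K}{(t+1)N_K(N_K+1)}\le\frac1{N_K}\Big(1-\frac1{2(t+1)}\Big).$$
For $t\ge t_0$, it follows that
$$\mathbb E\big[1/N_K(t);\,G_K\big]\le\sqrt{(t_0+1)/(t+1)}.\tag{1}$$
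Markov's inequality gives $\mathbb P(G_K,\ N_K(n)\le n^{0.021})=O(n^{-0.003})$, which is summable in $K$. So almost surely $2^KN_K(2^K)\ge2^{1.021K}$ for all large $K$. Since $B_{\rm cap}$ is nondecreasing, $B_{\rm cap}(n)\ge n^{1.02}$ for all large $n$.

**Step 4: The corollary.** Apply (1) with $t=\lceil n^{0.99}\rceil$, where its right side is $O(n^{-0.019})$. With probability tending to one, $N_K(t)>n^{0.01}$, so the first $t$ steps cost more than $n^{1.01}$. The best arm is among the first $t$ with probability $t/n\to0$. ∎

### A.3 Proof of Theorem 6.3

**Step 1: A smaller run.** Run a second copy of ASHA on only the arms with $\rho_t\le\eta$, and mark its quantities with a tilde. Ranks only worsen with time, so this subsequence always contains $\mathrm{Top}_\eta(t)$. In particular, each retained arm has the same arrival rank in both runs.

We claim that $\tilde A_k(t)\subseteq A_k(t)$. Assume this for $k$, so that $\tilde q_k\le q_k$, and consider an arm entering $\tilde A_{k+1}$ at time $t$. If $\tilde q_k(t)\le\eta$, it belongs to $\mathrm{Top}_{\tilde q_k(t)}(t)$. Otherwise arm $t$ itself is promoted, so it is the only entrant, and it belongs to $\mathrm{Top}_\eta(t)$. Either way the entrant lies in $\mathrm{Top}_{q_k(t)}(t)\subseteq A_{k+1}(t)$. Hence $B(n)\ge\eta^{\tilde H(n)}$.

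**Step 2: A finite chain.** Let the *state* of the smaller run list its rung sizes from the top, omitting sizes of at least $\eta^2-1$, together with which listed rungs are open. Once rung $0$ is omitted, the lowest listed rung has cutoff at least $\eta$. By Lemma 5.1, the state $s$ and a rank $j\le\eta$ then determine which listed rungs grow. Write $s_j$ for the successor state. Put $a_j=\eta$ if a new top rung is created and $a_j=1$ otherwise.

Suppose a positive function $\varphi$ on a finite set of states, closed under these transitions, satisfies
$$\Sigma(s):=\sum_{j=1}^\eta a_j\varphi(s_j)\ge(\eta+\beta)\,\varphi(s).\tag{2}$$
Once the state is in this set, $Z(t)=\eta^{\tilde H(t)}\varphi(s(t))$ satisfies
$$\mathbb E[Z(t+1)\mid\mathcal F_t]\ge\Big(1+\frac{\beta}{t+1}\Big)Z(t).$$
If the set is reached with positive probability at some fixed time, it follows that $\mathbb EB(n)\ge cn^\beta$. Below, we write states as digit strings and mark the creation of a rung by ↑.

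**Step 3: $\eta=2$.** Ranks $1$ and $2$ take state 12 to 12↑ and 1, respectively. Both ranks take state 1 to 12↑. Give state 12 the value $1$ and state 1 the value $\sqrt5-1$. Then (2) holds with equality for $\beta=\sqrt5-1$. State 12 is reached if $\rho_1=\rho_2=\rho_3=1$.

**Step 4: $\eta=3$.** We write 5′ for an open rung of size 5 and 5 for a closed one. In the table, size 4 is open when it follows size 1 and closed when it follows size 2. Size 3 is always open. The status of sizes 6 and 7 plays no role.

The rightmost rung grows for all three ranks. Its left neighbor, and so on up to the first empty rung, has a cutoff determined by the rung directly to its right: $2$ for sizes 5, 6 and 7; $1$ for sizes 3 and 4; $0$ for size 1; and the same cutoff as that rung for 2 and 5′. Together with Lemma 5.1(iv), this gives the following transitions.

| $s$ | $\varphi(s)$ | rank 1 | rank 2 | rank 3 | $\Sigma(s)$ |
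|---|---|---|---|---|---|
| 1357 | 9025 | 246 | 146 | 135 | 36148 |
| 135 | 9130 | 246 | 146 | 136 | 36568 |
| 136 | 9550 | 247 | 147 | 137 | 38241 |
| 137 | 9995 | 24 | 14 | 13 | 40021 |
| 13 | 10490 | 24 | 14 | 14 | 42009 |
| 146 | 11226 | 257 | 15′7 | 147 | 44938 |
| 147 | 11780 | 25 | 15′ | 14 | 47156 |
| 14 | 12478 | 25 | 15′ | 15′ | 49951 |
| 15′7 | 13997 | 26 | 26 | 15′ | 56033 |
| 15′ | 15273 | 26 | 26 | 26 | 61140 |
| 246 | 15792 | 1357↑ | 25′7 | 247 | 63218 |
| 247 | 16466 | 135↑ | 25′ | 24 | 65914 |
| 24 | 17053 | 135↑ | 25′ | 25 | 68266 |
| 257 | 19161 | 136↑ | 136↑ | 25 | 76705 |
| 25 | 19405 | 136↑ | 136↑ | 26 | 77680 |
| 25′7 | 19677 | 136↑ | 136↑ | 25′ | 78771 |
| 25′ | 21471 | 136↑ | 136↑ | 136↑ | 85950 |
| 26 | 20380 | 137↑ | 137↑ | 27 | 81584 |
| 27 | 21614 | 13↑ | 13↑ | 2 | 86524 |
| 2 | 23584 | 13↑ | 13↑ | 13↑ | 94410 |

Every row satisfies $\Sigma(s)\ge4.003\,\varphi(s)$, which is (2) with $\beta=1.003$. State 1357 is reached if $\rho_1=\dots=\rho_9=1$. ∎

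### A.4 Proof of Theorem 6.4

We first analyze one rung with a deterministic quota. For $0<p\le1/2$, put
$$g(t)=\lfloor pt\rfloor,\qquad L(t)=\bigcup_{s\le t}\mathrm{Top}_{g(s)}(s),\qquad D(n)=\max_{t\le n}\big(|L(t)|-g(t)\big).$$

**Lemma A.1.** *$D(n)=0$ for $n<1/p$, and $\mathbb ED(n)^2\le Cpn$ with an absolute constant $C$.*

*Proof.* The first claim is clear. Let $n\ge1/p$, and assume without loss of generality that the $\nu_i$ are uniform on $[0,1]$. Put $V(t)=\#\{i\le t:\nu_i\le p\}$ and $M=\#\{i\in L(n):\nu_i>p\}$. Then
$$D(n)\le1+\max_{t\le n}|V(t)-pt|+M .$$
By Doob's inequality, the maximum has second moment at most $4pn$.

For $m\ge1/p$, let $\Theta_m$ be the supremum over $t\ge m$ of the $g(t)$-th smallest of $\nu_1,\dots,\nu_t$. Put $M_m=\#\{i\le2m:p<\nu_i\le\Theta_m\}$. Then $M\le\sum_m M_m$, summed over $m=2^j/p\le n$ with $j\ge0$.

Let $\delta>0$ with $v=p+\delta\le1$, and put $W_t=\#\{i\le t:\nu_i\le v\}$. If $\Theta_m>v$, then $W_t\le pt$ for some $t\ge m$. The process $\exp(-\lambda W_t+tv(\lambda-\lambda^2/2))$ is a supermartingale for $\lambda>0$. Its maximal inequality, with $\lambda=\delta/v$, gives
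$$\mathbb P(\Theta_m>p+\delta)\le\exp\Big(-\frac{m\delta^2}{2(p+\delta)}\Big).$$
This also holds trivially if $p+\delta>1$.

Take $\delta=y/(4m)$. The number of $i\le2m$ with $\nu_i\in(p,p+\delta]$ is binomial with mean at most $y/2$. By Chernoff's bound,
$$\mathbb P(M_m>y)\le e^{-y^2/(32mp+8y)}+e^{-y/6}.$$
Since $mp\ge1$, we obtain $\|M_m\|_2\le C\sqrt{mp}$. Summing the geometric series gives $\|M\|_2\le C\sqrt{pn}$. ∎

The next lemma bounds the effect of enlarging the quota.

**Lemma A.2.** *Let $h$ be nondecreasing and integer-valued, with $h(0)=0$ and $q_k\le g+h$. Put $u=D+h$ and*
$$I(n)=\#\{t<n:\ 0<\rho_{t+1}-g(t)\le u(t)\}.$$
*Then $N_{k+1}(n)\le g(n)+u(n)+I(n)$.*

*Proof.* Let $P(t)$ consist of $L(t)$ and the best $h(t)$ arms outside it, or all of them if there are fewer. Then $P(t)\supseteq\mathrm{Top}_{q_k(t)}(t)$. By Lemma 5.1(i),
$$N_{k+1}(n)\le|P(n)|+\sum_{t<n}|P(t)\setminus P(t+1)|,$$
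and $|P(n)|\le g(n)+u(n)$.

Suppose arm $a$ leaves $P$ in step $t+1$. Both $L$ and $h$ are nondecreasing. So $a$ was exactly the $h(t)$-th best arm outside $L(t)$, and arm $t+1$ is better than $a$ and lies outside $L(t+1)$. Hence at most one arm leaves, and only if
$$g(t)<\rho_{t+1}\le|L(t)|+h(t)\le g(t)+u(t).\qquad∎$$

**Step 1: A recursion.** Let $Y_k(n)=\max_{t\le n}X_k(t)$, so $Y_0=0$. Apply Lemma A.2 with $p=\eta^{-k-1}$ and $h(n)=\max_{t\le n}(q_k(t)-g(t))$. Writing $b=\lfloor t/\eta^k\rfloor$, we have
$$q_k(t)-g(t)=\Big\lfloor\frac{b+X_k(t)}\eta\Big\rfloor-\Big\lfloor\frac b\eta\Big\rfloor\le\frac{X_k(t)}\eta+\mathbf 1\{t\ge\eta^k\}.$$
Therefore
$$Y_{k+1}\le u+I,\qquad u\le Y_k/\eta+e_k,\tag{3}$$
where $e_k(t)=D(t)+\mathbf 1\{t\ge\eta^k\}$. By Lemma A.1, $e_k(t)=0$ for $t<\eta^k$, and $\mathbb Ee_k(t)^2\le Ct\eta^{-k}$. Moreover, $u$ is adapted, so
$$\mathbb P\big(I(t+1)=I(t)+1\mid\mathcal F_t\big)\le u(t)/(t+1).\tag{4}$$

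**Step 2: First moments.** Suppose $\mathbb EY_k(t)\le A\sqrt{t\eta^{-k}}$ for all $t$. Using (3), (4) and $\sum_{t<n}\sqrt t/(t+1)\le2\sqrt n$, we obtain
$$\mathbb EY_{k+1}(n)\le3(A/\eta+C)\sqrt{n\eta^{-k}}=\big(3A/\sqrt\eta+3C\sqrt\eta\big)\sqrt{n\eta^{-k-1}}.$$
Since $\eta>9$, the induction closes for a large enough $A$. Hence $\mathbb EX_k(n)\le A\sqrt x$.

**Step 3: A Hardy-type inequality.** Rungs above $\log_\eta n$ are expensive, so they need a faster decay. Let $\sigma=1.03$ and
$$\langle U\rangle=\sum_{t\ge1}\big(t^{-\sigma}-(t+1)^{-\sigma}\big)\,\mathbb EU(t).$$
We claim that
$$\langle(u+I)^2\rangle\le\tfrac{55}6\langle u^2\rangle.\tag{5}$$
We may assume that the right side is finite. By monotone convergence, we may also freeze $I$ after a fixed time. This preserves (4) and makes all sums below finite.

Let $F(i)=\frac52i^2+3i$, so that $F(i+1)-F(i)=5i+\frac{11}2$. We have $I(1)=0$ and $(t+1)^{-\sigma-1}\le t^{-\sigma}-(t+1)^{-\sigma}$. Summation by parts and (4) therefore give
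$$\langle F(I)\rangle=\sum_{t\ge1}(t+1)^{-\sigma}\,\mathbb E\big[F(I(t+1))-F(I(t))\big]\le\big\langle u\,(5I+\tfrac{11}2)\big\rangle .$$
For nonnegative integers $u$ and $i$,
$$(u+i)^2+u(5i+\tfrac{11}2)-F(i)=u^2+\tfrac{11}2u+(7u-3)i-\tfrac32i^2\le\tfrac{55}6u^2 .$$
Indeed, this is clear for $u=0$. For $u\ge1$, the maximum over real $i$ is $\frac{55}6u^2-\frac32(u-1)$. The last two displays imply (5).

**Step 4: Conclusion.** Step 1 gives $\langle e_k^2\rangle\le C\eta^{-k\sigma}$. Put $y_k=\eta^{k\sigma/2}\langle Y_k^2\rangle^{1/2}$. By (3), (5) and Minkowski's inequality,
$$y_{k+1}\le\big(\tfrac{55}6\eta^{\sigma-2}\big)^{1/2}y_k+C .$$
Since $55/6<9.2<10^{0.97}$, the sequence $y_k$ is bounded. As $Y_k$ is integer-valued and nondecreasing,
$$\mathbb EX_k(n)\le\mathbb EY_k(n)^2\le n^\sigma\langle Y_k^2\rangle\le Cx^{1.03}.$$
For $k>\log_\eta n$ we have $N_k(n)=X_k(n)$, so Markov's inequality gives the tail bound on $H(n)$. Finally,
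$$\mathbb EB(n)-B_{\rm SHA}(n)=\sum_k\eta^k\,\mathbb EX_k(n)\le Cn\sum_k\min\big\{(n/\eta^k)^{-1/2},(n/\eta^k)^{0.03}\big\}=O(n).\qquad∎$$

**Remark A.3.** The proof of Lemma A.2 also applies with $g=0$ and $h=q_k$. For every $\eta\ge2$, induction then gives $\mathbb EN_k(n)\le(4/(3\eta))^kn^3$. By the Borel–Cantelli lemma, almost surely $H(n)=O(\log n)$, and hence $B(n)=n^{O(1)}$.

### A.5 Proof of Proposition 6.5

The sequence of arms entering rung $k$ depends only on losses in lower rungs. Conditionally on those losses, $N_{k+1}(n)$ is thus distributed as $|L(m)|$, with $m=N_k(n)$ and $p=1/\eta$. For $\mu_k=\mathbb EN_k(n)$, Lemma A.1 and Jensen's inequality give
$$\mu_{k+1}\le\mu_k/\eta+C\sqrt{\mu_k},\qquad\text{so}\qquad\sqrt{\mu_{k+1}}\le\sqrt{\mu_k/\eta}+C'.$$
Iterating yields $\sqrt{\mu_k}\le\sqrt{n/\eta^k}+C''$. Also $N_k(n)\ge\lfloor n/\eta^k\rfloor$. Hence $\mu_k=\lfloor n/\eta^k\rfloor+O(\sqrt{n/\eta^k})$ for $k\le\log_\eta n$. Multiplying by $\eta^k$ and summing proves the claim. ∎
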